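# A short proof of variational Bayes consistency in variable selection

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ormerod, You and Müller (2017) showed that coordinate ascent variational Bayes for the Bernoulli-Gaussian linear model gives root-$n$ consistent estimates, has posterior variances of the right size, and finds the true model at an exponential rate. We give a short, self-contained proof of their theorem. One comparison of the Gaussian update with the true coefficients controls the variational mean squared errors, and one formula then describes all inclusion probabilities. The argument is uniform over iterations, so it also covers data-dependent stopping. The printed theorem omits two conditions used in its original proof and one remainder term. We show by counterexample that none of these can be left out.

**Keywords and phrases:** Mean field variational Bayes, Bernoulli-Gaussian model, coordinate ascent, basic inequality.

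## 1. Introduction

Bayesian variable selection with $p$ predictors leads to a posterior distribution over $2^p$ models. Variational Bayes (VB) avoids enumerating or sampling these models by fitting a factorized approximation, usually by coordinate ascent [3, 7]. Much of the theory concerns the best such approximation [1, 8, 10]. Coordinate ascent need not find it, so the iterates require their own analysis.

Ormerod, You and Müller [7] gave such an analysis for fixed $p$. Their principal theorem, Main Result 2, gives expansions of the variational means, covariances and inclusion probabilities at each iteration. Its proof rests on nine auxiliary results and four lemmas. The noise precision is bounded through an eigenvalue argument and a recursion, and the Gaussian factor is expanded using partitioned inverses and six auxiliary terms. Each inclusion logit is then split into five terms, which are estimated case by case over three nested models.

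This paper makes the following contributions:

(i) We prove the theorem from a single one-step estimate, Result 1 below, using no result of [7];

(ii) We obtain the expansions simultaneously for all iterations; and

(iii) We identify three points at which the printed statement, read literally, is false, and we repair them. All other assertions are proved with the printed rates or better.

The simplification comes from studying the mean squared error $e_j$ of the $j$th coefficient under the current approximation, instead of the mean and covariance separately. The Gaussian update minimizes a quadratic, and evaluating that quadratic at the truth bounds all the $e_j$ and locates the next noise precision. To the required accuracy, the $j$th logit depends on the iterate only through $e_j$. These facts close the induction without any expansion of the covariance matrix, whose blocks can be read off afterwards.

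Comparing a minimizer with the truth is a standard idea. It is the basic inequality of penalized regression [2, Chapter 6], and variational forms of it underlie [1, 10]. The closest use we know is by Huang, Zhang and Zhang [4], who apply it under a different spike and slab prior to any output whose evidence lower bound is close to the global maximum. We apply it to a single Gaussian update, where the minimization is exact. The plan of showing that weights near a correct model remain near one is taken from [7].

Among other analyses of iterates, [5] treats a different algorithm and [6] a different prior. Yang, Chen, Yang and You [9] extend the fixed-iteration theory of [7] to several responses and populations. Their theorem assumes Gaussian errors and does not state the constants in the exponential rates. Its proof is in a supplement that we have not examined. We know of no proof of the full expansions other than that in [7].

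Section 2 recalls the model and algorithm, Section 3 states the results, and Section 4 concludes. Appendix A rewrites the updates, Appendix B contains the proofs, and Appendix C gives the counterexamples.

## 2. Bayesian linear model selection

Let $y\in\mathbb R^n$ be the response, and let $X$ be the $n\times p$ design matrix with rows $x_i^\top$ and columns $X_j$. The model of [7] is
$$
\begin{gathered}
y\mid\beta,\sigma^2,\gamma\sim N(X\Gamma\beta,\sigma^2I),\qquad \sigma^2\sim\text{Inverse-Gamma}(A,B),\\
\beta_j\sim N(0,v),\qquad \gamma_j\sim\text{Bernoulli}(\rho),\qquad 1\le j\le p,
\end{gathered}\tag{1}
$$
where $\Gamma=\operatorname{diag}(\gamma)$ and $A,B,v>0$ are fixed. Our $v$ is the $\sigma_\beta^2$ of [7]. Write $G=X^\top X$, $\lambda=\log\{\rho/(1-\rho)\}$ and $\operatorname{expit}(x)=e^x/(1+e^x)$.

In the VB approximation, $\beta\sim N(\mu,\Sigma)$, the $\gamma_j\sim\text{Bernoulli}(w_j)$ and $\sigma^2$ are independent, and $\tau$ is the mean of $\sigma^{-2}$. These parameters are updated as follows.

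**Algorithm 1** ([7])**.** Fix $\tau^{(0)}>0$ and $w^{(1)}\in[0,1]^p$. For $t=1,2,\ldots$, put $\tau=\tau^{(t-1)}$, $w=w^{(t)}$ and $W=\operatorname{diag}(w)$, and carry out three steps.

1. Let $H_{jj}=w_jG_{jj}$ and $H_{jk}=w_jw_kG_{jk}$ for $j\ne k$. Set
$$\Sigma=\Sigma^{(t)}=(\tau H+v^{-1}I)^{-1},\qquad \mu=\mu^{(t)}=\tau\Sigma WX^\top y.$$

2. Set
$$\tau^{(t)}=\frac{2A+n}{2B+\|y\|^2-2y^\top XW\mu+\operatorname{tr}\{H(\mu\mu^\top+\Sigma)\}}.$$

3. Start with $w^*=w$. For $j=1,\ldots,p$ in turn, compute
$$\eta_j^{(t+1)}=\lambda+\tau^{(t)}\Big[\mu_jX_j^\top y-\tfrac12G_{jj}(\mu_j^2+\Sigma_{jj})-\sum_{k\ne j}G_{jk}w_k^*(\mu_j\mu_k+\Sigma_{jk})\Big]$$
and replace $w_j^*$ by $w_j^{(t+1)}=\operatorname{expit}(\eta_j^{(t+1)})$.

We keep the abbreviations $\tau,w,\mu,\Sigma$ whenever a single iteration is under discussion.

## 3. Theory

We number the main results as in [7]. The first concerns fixed data and explains why small weights give sparse estimates. We include it because it takes only a few extra lines.

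**Main Result 1** (Proof in Appendix B.1)**.** *For fixed $y$ and $X$, with constants independent of $t$ and $w=w^{(t)}$,*
$$\tau^{(t)}=O(1),\qquad \mu_j^{(t)}=O(w_j),\qquad \Sigma_{jj}^{(t)}=v+O(w_j),\qquad \Sigma_{jk}^{(t)}=O(w_jw_k)\quad(j\ne k),$$
*and $\eta_j^{(t+1)}=\lambda-\tfrac12\tau^{(t)}\|X_j\|^2v+O(w_j)$.*

For the second result the data are random and $n\to\infty$. The assumptions of [7] are:

(A1) $y=X\beta_0+\varepsilon$ for a fixed $\beta_0$, and the errors are pairwise independent with mean zero and variance $\sigma_0^2\in(0,\infty)$;

(A2) $p$ is fixed and the $x_i$ are independent and identically distributed;

(A3) $S=\mathbb E(x_ix_i^\top)$ is finite and $X$ has rank $p$;

(A4) the covariates are independent of the errors;

(A5) each product $x_{ij}x_{ik}$ has finite variance; and

(A6) $\lambda=\lambda_n$ and $\rho_n=\operatorname{expit}(\lambda_n)$ satisfy $\lambda_n/n\to0$ and $n\rho_n\to0$.

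Assumption (A4) is worded in [7] one observation at a time. We read it jointly, and its only role is to give $X^\top\varepsilon=O_p(n^{1/2})$, as in [7, (32)]. That display also uses the following property, which we make explicit:

(A7) $\|\varepsilon\|^2=n\sigma_0^2+O_p(n^{1/2})$.

It holds, for example, if the errors have bounded fourth moments.

Let $J=\{j:\beta_{0j}\ne0\}$ be the true model and let $Z$ be its complement. Define
$$a_j=\frac{S_{jj}}{2\sigma_0^2},\qquad a_{\min}=\min_{j\in Z}a_j,\qquad d_t=\max_{j\in Z}w_j^{(t)},\qquad r_t=\begin{cases}n^{1/2}+n^2\rho_n,&t=2,\\ n^{1/2},&t\ge3.\end{cases}$$
Statements about empty blocks are void, and $d_t=0$ if $Z$ is empty. Bounds on vectors and matrices refer to the absolute values of their entries.

**Main Result 2** (Proof in Appendix B.2)**.** *Let $w^{(1)}=\mathbf 1$, and assume (A1)–(A5) and (A7).*

*(a) The first iteration satisfies*
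$$\mu^{(1)}=\beta_0+O_p(n^{-1/2}),\qquad \Sigma^{(1)}=\frac{S^{-1}}{n\tau^{(0)}}+O_p(n^{-3/2}),\qquad \tau^{(1)}=\sigma_0^{-2}+O_p(n^{-1/2}).\tag{2}$$
*If $\lambda$ is fixed, or more generally $\liminf\lambda_n/n\ge0$, then*
$$\eta_j^{(2)}=\begin{cases}\lambda_n+na_j\beta_{0j}^2+O_p(n^{1/2}),&j\in J,\\ \lambda_n+O_p(1),&j\in Z.\end{cases}\tag{3}$$

*(b) If (A6) also holds, then uniformly over $t\ge2$,*
$$\mu_J^{(t)}=\beta_{0,J}+O_p(n^{-1/2}),\qquad \Sigma_{JJ}^{(t)}=\frac{\sigma_0^2}{n}(S_{JJ})^{-1}+O_p(n^{-3/2}),\qquad \tau^{(t)}=\sigma_0^{-2}+O_p(n^{-1/2}),\tag{4}$$
$$\mu_Z^{(t)}=O_p(nd_t),\qquad \Sigma_{ZZ}^{(t)}=vI+O_p(nd_t),\qquad \Sigma_{JZ}^{(t)}=O_p(d_t),\tag{5}$$
$$\eta_j^{(t+1)}=\begin{cases}\lambda_n+na_j\beta_{0j}^2+O_p(n^{1/2}),&j\in J,\\ \lambda_n-na_jv+O_p(r_t),&j\in Z.\end{cases}\tag{6}$$
*In particular,*
$$d_2\le\exp\{\lambda_n+O_p(1)\},\qquad d_{t+1}\le\exp\{\lambda_n-na_{\min}v+O_p(r_t)\}.\tag{7}$$

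Uniformity has the following meaning. For each $\delta>0$ there is a constant such that, for each sufficiently large $n$, with probability at least $1-\delta$ the bounds hold with that constant for all $t$ at once.

**Remark:** Displays (2) and (3) are (10) and (11) of [7], and (6) gives their (13) and (15). Their (12) and (14) follow from (4) and from substituting (7) into (5), where the factor $n$ adds $\log n$ to the exponent. There are three departures from the printed statement, each justified in Appendix C.

- We list (A7) as a hypothesis. It does not follow from (A1)–(A5), and under those assumptions it is equivalent to the printed conclusion about $\tau^{(1)}$. It therefore excludes no case in which the printed theorem is true.
- We put a lower bound on $\lambda_n$ in (3), which fails for arbitrary sequences. The proof of (3) in [7] uses the stronger condition (A6).
- For $t\ge3$, display (14) of [7] bounds $\mu_Z^{(t)}$, $\Sigma_{ZZ}^{(t)}-vI$ and $\Sigma_{JZ}^{(t)}$ by
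$$\exp\{-na_{\min}v+O_p(|\lambda_n|+n^{1/2})\}.\tag{8}$$
Our result gives (8) for all $t\ge4$, and for $t=3$ when $\rho_n=O(n^{-3/2})$. For every other sequence allowed by (A6), the printed assertion is false at $t=3$. The term $n^2\rho_n$ in $r_2$ repairs it.

**Remark:** By (6), there is a $c>0$ such that, with probability tending to one,
$$\sup_{t\ge3}\ \max_j\big|w_j^{(t)}-1\{j\in J\}\big|\le e^{-cn}.$$
The exponential rate therefore holds under any stopping rule that allows at least two iterations.

## 4. Conclusion

The behavior of Algorithm 1 follows from one property of its Gaussian update. As long as the true variables have weights within $1/n$ of one, the variational distribution of $\Gamma\beta$ has mean squared error $O_p(1/n)$, whatever the other weights are. This gives the expansions of [7] for all iterations at once. Like the original theorem, the result is limited to fixed $p$ and a start at the full model.

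## Appendix A: Reformulation of Algorithm 1

Fix the data and an iteration $t$. Let $\mathbb E_q$ denote expectation over independent $\beta\sim N(\mu,\Sigma)$ and $\gamma_j\sim\text{Bernoulli}(w_j)$. Then $W=\mathbb E_q\Gamma$ and $H=\mathbb E_q(\Gamma G\Gamma)$. In particular $H$ is positive semidefinite, so $0\prec\Sigma\preceq vI$. Step 1 can be rearranged as
$$\Sigma=vI-v\tau H\Sigma,\qquad \mu=v\tau(WX^\top y-H\mu).\tag{9}$$

Given $y=X\beta_0+\varepsilon$, define
$$\ell(b)=\|y-Xb\|^2-\|\varepsilon\|^2,\qquad e_j=\mathbb E_q(\beta_j-\beta_{0j})^2=(\mu_j-\beta_{0j})^2+\Sigma_{jj}.$$
For nonrandom $b$, let $F(b)=\tau\mathbb E_q\ell(\Gamma b)+\|b\|^2/v$. By Step 1 this equals $b^\top\Sigma^{-1}b-2b^\top\Sigma^{-1}\mu$ plus a constant, so
$$F(b)=F(\mu)+(b-\mu)^\top\Sigma^{-1}(b-\mu).$$
Hence $\mathbb E_qF(\beta)=F(\mu)+p\le F(\beta_0)+p$. This is the basic inequality
$$\tau\mathbb E_q\ell(\Gamma\beta)+\mathbb E_q\|\beta\|^2/v\ \le\ \tau\mathbb E_q\ell(\Gamma\beta_0)+\|\beta_0\|^2/v+p.\tag{10}$$

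The denominator in Step 2 is $2B+\mathbb E_q\|y-X\Gamma\beta\|^2$, so
$$(2A+n)/\tau^{(t)}=2B+\|\varepsilon\|^2+\mathbb E_q\ell(\Gamma\beta).\tag{11}$$

In Step 3, substitute $\mu_j\mu_k+\Sigma_{jk}=\mathbb E_q(\beta_j\beta_k)$ and $X_j^\top y=\sum_kG_{jk}\beta_{0k}+X_j^\top\varepsilon$. Completing the square in $\beta_j$ gives
$$
\begin{gathered}
\eta_j^{(t+1)}=\lambda+\tfrac12\tau^{(t)}G_{jj}(\beta_{0j}^2-e_j)+\tau^{(t)}\mathbb E_q(\beta_jR_j),\\
\text{where}\quad R_j=X_j^\top\varepsilon-\sum_{k\ne j}G_{jk}(w_k^*\beta_k-\beta_{0k}).
\end{gathered}\tag{12}
$$

## Appendix B: Proofs

### B.1. Proof of Main Result 1

The denominator in Step 2 is at least $2B$, so the $\tau^{(t)}$ are bounded. Since $\Sigma\preceq vI$, both $\Sigma$ and $\mu$ are bounded. The $j$th rows of $H$ and $W$ are $O(w_j)$, so (9) gives $\mu_j=O(w_j)$ and $(\Sigma-vI)_{jk}=O(w_j)$ for all $k$.

By symmetry of $\Sigma$ we have $w_l\Sigma_{lk}=O(w_k)$ for $l\ne k$, and this is trivial for $l=k$. For $j\ne k$, equation (9) now gives
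$$(1+v\tau H_{jj})\Sigma_{jk}=-v\tau w_j\sum_{l\ne j}G_{jl}w_l\Sigma_{lk}=O(w_jw_k).$$
Inserting these bounds in Step 3 gives the expansion of $\eta_j^{(t+1)}$. □

### B.2. Proof of Main Result 2

The matrix $S$ is positive definite, because $u^\top Su=0$ implies $Xu=0$ almost surely. By (A1)–(A5), the entries of $G-nS$ and $X^\top\varepsilon$ have mean zero and variance $O(n)$. Given $\delta>0$, Chebyshev's inequality and (A7) therefore supply a $K$ such that, for all large $n$,
$$\|G-nS\|+\|X^\top\varepsilon\|+\big|\|\varepsilon\|^2-n\sigma_0^2\big|\le Kn^{1/2}\tag{13}$$
with probability at least $1-\delta$.

We argue deterministically on this event, with $n$ large. The threshold for $n$, the constants in $O(\cdot)$ and the generic constants $c,C>0$ may depend on $K$, the fixed parameters and the sequence $(\lambda_n)$. They never depend on $t$. Fix a compact interval $\mathcal I\subset(0,\infty)$ with $\tau^{(0)}$ and $\sigma_0^{-2}$ in its interior.

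**Result 1.** *Suppose iteration $t$ starts with $\tau\in\mathcal I$ and $w_k\ge1-1/n$ for all $k\in J$. Then, for every $j$,*
$$e_j=O(1),\qquad w_je_j=O(1/n),\qquad \tau^{(t)}=\sigma_0^{-2}+O(n^{-1/2}).\tag{14}$$
*Suppose also that, when coordinate $j$ is updated,*
$$w_k^*\ge1-1/n\quad(k\in J),\qquad w_k^*\le w_k+1/n\quad(k\in Z).\tag{15}$$
*Then*
$$\eta_j^{(t+1)}=\lambda_n+na_j(\beta_{0j}^2-e_j)+O\Big(\sqrt{n(\beta_{0j}^2+e_j)}\Big).\tag{16}$$

**Proof of Result 1:** We have $\ell(b)=(b-\beta_0)^\top G(b-\beta_0)-2\varepsilon^\top X(b-\beta_0)$. By (13), for all $b$,
$$cn\|b-\beta_0\|^2-C\le\ell(b)\le Cn\|b-\beta_0\|^2+C.$$
Since $\mathbb E_q\|\Gamma\beta_0-\beta_0\|^2=\sum_{k\in J}(1-w_k)\beta_{0k}^2=O(1/n)$, the right side of (10) is $O(1)$. Both terms on the left are bounded below, so
$$\mathbb E_q\ell(\Gamma\beta)=O(1),\qquad \mathbb E_q\|\beta\|^2=O(1).$$
The second bound gives $e_j=O(1)$. The first gives the expansion of $\tau^{(t)}$, by (11) and (13). Together with the lower bound on $\ell$, it also gives
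$$w_je_j=\mathbb E_q\{\gamma_j(\beta_j-\beta_{0j})^2\}\le\mathbb E_q\|\Gamma\beta-\beta_0\|^2=O(1/n).$$

Now assume (15). The inequality $w_k^*\le w_k+1/n$ is automatic for $k\in J$, so it holds for all $k$. By convexity and (14),
$$\mathbb E_q(w_k^*\beta_k-\beta_{0k})^2\le w_k^*e_k+(1-w_k^*)\beta_{0k}^2=O(1/n).$$
Thus $\mathbb E_qR_j^2=O(n)$. Since $\mathbb E_q\beta_j^2\le2(\beta_{0j}^2+e_j)$, the Cauchy–Schwarz inequality bounds the last term of (12) by the remainder in (16). Finally, $\tfrac12\tau^{(t)}G_{jj}=na_j+O(n^{1/2})$. The error from this replacement fits in the same remainder, because $\beta_{0j}^2+e_j=O(1)$. □

**Proof of Main Result 2:** Display (2) does not involve $\lambda_n$, so we may assume $\liminf\lambda_n/n\ge0$ throughout. Whenever Result 1 applies, (16) has two consequences. If $j\in J$, then $e_j=O(1/n)$, and so
$$\eta_j^{(t+1)}=\lambda_n+na_j\beta_{0j}^2+O(n^{1/2})\ge cn,\qquad\text{whence}\quad w_j^{(t+1)}\ge1-1/n.\tag{17}$$
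If $j\in Z$, then with $u=(ne_j)^{1/2}$,
$$\eta_j^{(t+1)}\le\lambda_n-a_ju^2+Cu\le\lambda_n+\frac{C^2}{4a_j},\qquad\text{whence}\quad w_j^{(t+1)}=O(e^{\lambda_n}).\tag{18}$$

*The first iteration.* Here $w=\mathbf 1$, so (14) gives the claim for $\tau^{(1)}$ and shows that $e_j=O(1/n)$ for every $j$. This gives the claim for $\mu^{(1)}$. Inverting $\Sigma^{-1}=n\tau^{(0)}\{S+O(n^{-1/2})\}$ completes (2). The second half of (15) is automatic, and the first half follows from (17) by induction on $j$. Hence (16) applies to every coordinate and yields (3).

*The induction.* Assume (A6) from now on. Then $e^{\lambda_n}=O(\rho_n)=o(1/n)$, so the weight in (18) is at most $1/n$. Suppose iteration $t$ starts as Result 1 requires. Condition (15) holds at the start of Step 3, when $w^*=w$, and by (17) and (18) each coordinate update preserves it. By (14) and (17), iteration $t+1$ then also starts as required.

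Thus (14) and (16)–(18) hold for all $t$ with the same constants. This proves the assertions about $\mu_J^{(t)}$ and $\tau^{(t)}$ in (4), and the first line of (6). It also shows that $d_t=O(\rho_n)=o(1/n)$ uniformly over $t\ge2$.

*The remaining blocks.* Let $t\ge2$. The rows of $H$ and $WX^\top y$ indexed by $Z$ are $O(nd_t)$, while $\mu$ and $\Sigma$ are $O(1)$. By (9),
$$\mu_Z=O(nd_t),\qquad \Sigma_{ZZ}=vI+O(nd_t).$$
Put $Q=\tau H+v^{-1}I$. Since $H_{JJ}=G_{JJ}+O(1)$ and $\tau=\sigma_0^{-2}+O(n^{-1/2})$, we have
$$(Q_{JJ})^{-1}=\frac{\sigma_0^2}{n}(S_{JJ})^{-1}+O(n^{-3/2}),\qquad Q_{JZ}=O(nd_t).$$
The rows of $Q\Sigma=I$ indexed by $J$ give
$$
\begin{aligned}
\Sigma_{JZ}&=-(Q_{JJ})^{-1}Q_{JZ}\Sigma_{ZZ}=O(d_t),\\
\Sigma_{JJ}&=(Q_{JJ})^{-1}(I-Q_{JZ}\Sigma_{ZJ})=(Q_{JJ})^{-1}+O(d_t^2).
\end{aligned}
$$
As $d_t\le1/n$, this completes (4) and (5).

*The exponential rate.* For $j\in Z$ and $t\ge2$ we now have $e_j=\mu_j^2+\Sigma_{jj}=v+O(nd_t)$, so (16) becomes
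$$\eta_j^{(t+1)}=\lambda_n-na_jv+O(n^{1/2}+n^2d_t).$$
Since $d_t=O(\rho_n)$, this proves (6) for $t=2$ and shows that the remainder is $o(n)$ uniformly over $t\ge2$. Therefore $d_t\le e^{-cn}$ for all $t\ge3$, and for those $t$ the remainder is $O(n^{1/2})$. This proves (6). Finally, (7) follows from (3), (6) and $\operatorname{expit}(x)\le e^x$. □

## Appendix C: Counterexamples to the printed statement

This appendix justifies the first remark in Section 3. It is not used in the proofs above.

### C.1. The condition on the errors

At $t=1$, the proof that $\mathbb E_q\ell(\Gamma\beta)=O_p(1)$ uses only the first two terms of (13). Under (A1)–(A5) alone, (11) therefore gives
$$(2A+n)/\tau^{(1)}=\|\varepsilon\|^2+O_p(1).$$
So $\tau^{(1)}=\sigma_0^{-2}+O_p(n^{-1/2})$ if and only if (A7) holds.

To see that (A7) can fail, take independent errors with $\varepsilon_i=\pm i\sigma_0$, each with probability $1/(2i^2)$, and $\varepsilon_i=0$ otherwise. They satisfy (A1). By the Borel–Cantelli lemma, $\|\varepsilon\|^2$ is almost surely bounded in $n$.

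### C.2. The condition on $\lambda_n$

Take $p=2$, $\beta_0=(1,1)^\top$, $S_{12}\ne0$, independent Gaussian errors and $\lambda_n=-n^2$. Formula (16) applies to the very first coordinate update and shows that $w_1^{(2)}\to0$ in probability. Substituting this and (2) into Step 3 for $j=2$ gives
$$\frac{\eta_2^{(2)}-\lambda_n}{n}\to a_2+\frac{S_{12}}{\sigma_0^2}$$
in probability. Display (3) would require the limit $a_2$.

### C.3. The remainder at the third iteration

Assume (A1)–(A7), let $Z$ be nonempty, and suppose that $n^{3/2}\rho_n$ is unbounded. An example is $\rho_n=n^{-5/4}$. Pass to a subsequence on which $n^{3/2}\rho_n\to\infty$. Along it, $|\lambda_n|=O(\log n)$ and
$$|\lambda_n|+n^{1/2}=o(n^2\rho_n).$$

Work on the event (13), and choose $j\in Z$ with $a_j=a_{\min}$. For $t\ge2$, equation (9) shows that $\mu_j$ and the $j$th row of $\Sigma-vI$ are $O(nw_j)$. By symmetry, so is the $j$th column. Substituting this back into (9) gives
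$$v-\Sigma_{jj}=v^2\tau G_{jj}w_j+O(n^2w_j^2).$$
Since $nw_j\to0$, both $v-\Sigma_{jj}$ and $v-e_j=v-\Sigma_{jj}-\mu_j^2$ are at least $cnw_j$.

By (3), $w_j^{(2)}\ge c\rho_n$. Formula (16) at $t=2$ then gives $\eta_j^{(3)}\ge-na_{\min}v+cn^2\rho_n$. Consequently
$$\big|\Sigma_{jj}^{(3)}-v\big|\ge cnw_j^{(3)}\ge\exp\{-na_{\min}v+cn^2\rho_n\},$$
which contradicts (8).

The failure persists if the printed bounds are read as one-sided. Take $p=1$, $x_i=1$, $\beta_0=0$ and independent Gaussian errors. Then $\mu^{(3)}=\tau^{(2)}\Sigma^{(3)}w^{(3)}\sum_i\varepsilon_i$ obeys the same lower bound whenever (13) holds and $\sum_i\varepsilon_i\ge n^{1/2}$. For small $\delta$, this event has probability bounded away from zero.
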